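\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\calV}{\mathcal{V}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pd}[1]{\langle #1 \rangle}
\newcommand{\eqdef}{\stackrel{\rm def}{=}}
\newcommand{\ARBS}{\textsf{AR$p$-BS}}

\title{Near-Minimizers and Adaptive Regularization in Banach Spaces:\\
A Short Proof of the First-Order Complexity Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note concerns the minimization of a nonconvex functional with
$\beta$-H\"older continuous $p$-th derivative on a uniformly $q$ smooth Banach
space. Gratton, Jerad and Toint showed that an adaptive regularization method is
well defined in this setting and reaches an $\epsilon$-approximate first-order
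point in $\calO(\epsilon^{-\frac{p+\beta}{p+\beta-1}})$ evaluations. A short and
self-contained proof of their theorem is given. It rests on the observation that
every point at which the model is close enough to its infimum is an acceptable
step. The proof needs no auxiliary algorithm, no continuity estimate for the
duality map and no variational principle.
\end{abstract}

\section{Introduction}

Adaptive regularization methods obtain their steps by approximately minimizing a
Taylor polynomial of the objective function augmented by a power of the norm.
Their evaluation complexity in $\R^n$ is well understood: see
\cite{NestPoly06,CartGoulToin11} for cubic models, \cite{Birg17} for models of
arbitrary degree, \cite{CartGoulToin20} for H\"older continuous derivatives and
\cite{GratToin21} for nonsmooth norms. In function spaces, the convergence of
cubic regularization was studied by Schiela \cite{Schi17}. Gratton, Jerad and
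Toint \cite[Theorem~4.5]{GJT21} then showed that the finite-dimensional
complexity bound persists in uniformly $q$ smooth Banach
spaces.\footnote{See \cite{GJT23} for the journal version. All our comparisons
and statement numbers refer to the preprint \cite{GJT21}.}

The dimension matters at only one point of the analysis. A step must decrease
the model and make its gradient small. In $\R^n$ a global minimizer of the model
does both, but in infinite dimensions there may be no minimizer. Most of
\cite{GJT21} is devoted to this obstacle. A gradient method with exact linesearch
is defined using reflexivity, and its convergence is derived from a majorization
by a sum of powers and a case analysis of such sums (Lemmas~2.1 and~2.2 and
Theorem~2.3 there). Its hypotheses are then checked for the model by means of the
Xu--Roach inequalities for the duality map \cite{XuRoac91} (Theorem~3.2,
Lemma~3.3 and Theorem~3.4 there). We know of no simpler proof in the literature.

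Our approach is to take any point whose model value is nearly minimal. If the
gradient were large at that point, one move of fixed length would bring the model
below its infimum. This argument only asks that the model be uniformly
differentiable away from zero and infinity, which can be read off the definition
of a smooth space.

\medskip\noindent
{\bf Contributions.}
\begin{itemize}
\item We prove directly that all near-minimizers of the model are acceptable
  steps. This replaces the six results of \cite{GJT21} just listed. The
  Hahn--Banach theorem is the only tool from functional analysis, and neither
  reflexivity nor completeness is used.
\item We deduce the complexity theorem of \cite{GJT21}, for the same algorithm
  and under the same assumptions, repairing two slips in its printed statement.
\end{itemize}
The ingredients are classical, and only their use to shorten the proof is
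claimed here. Inequality \eqref{sandwich} below is the usual way of showing that
a uniformly smooth norm is uniformly differentiable (see
\cite[Section~1.e]{LindTzaf79} for this theory). The proof of
Theorem~\ref{near-min} adapts that of the familiar bound
$\|\nabla F\|^2\le 2L(F-\inf F)$ for a function with $L$-Lipschitz gradient; see
also \cite{ChouNgPang98} on minimizing and stationary sequences. The counting
argument of Section~\ref{complexity-s} is that of \cite{Birg17}, as adapted in
\cite{GJT21}, and is written out in full.

\medskip\noindent
{\bf Outline.} Section~\ref{poly-s} studies near-minimizers of regularized
polynomials. Section~\ref{algo-s} recalls the algorithm and shows that its steps
exist. The complexity bound is proved in Section~\ref{complexity-s}, and
Section~\ref{disc-s} comments on the argument.

\medskip\noindent
{\bf Notation.} $\calV$ is a real Banach space with norm $\|\cdot\|$. Its dual
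$\calV'$ has norm $\|\cdot\|_*$, and $\pd{\cdot,\cdot}$ is the dual pairing. For
a continuous symmetric $\ell$-linear form $S$ on $\calV$, we write
$S[v]^\ell=S[v,\ldots,v]$ and let $\|S\|$ be the supremum of
$|S[v_1,\ldots,v_\ell]|$ over unit vectors. The $\ell$-th Fr\'echet derivative is
denoted by $\nabla^\ell$, with $\nabla=\nabla^1$. For an integer $i\ge0$, we set
$(i+\beta)!\eqdef\prod_{\ell=1}^i(\ell+\beta)$, the empty product being one.

\section{Near-minimizers of regularized polynomials}\label{poly-s}

Let $p\ge1$ be an integer, let $r>p$ and $c>0$, and consider
\begin{equation}\label{phi}
\phi(s)\eqdef P(s)+\psi(\|s\|),
\qquad P(s)\eqdef\phi_0+\sum_{\ell=1}^p\frac{1}{\ell!}S_\ell[s]^\ell,
\qquad \psi(u)\eqdef c\,u^r,
\end{equation}
where each $S_\ell$ is a continuous symmetric $\ell$-linear form. Our assumption
on the space is that of \cite{GJT21}, with the modulus of smoothness written out.

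\medskip\noindent
{\bf AS.1} $\calV$ is uniformly $q$ smooth: there exist $q\in(1,2]$ and
$\kappa_\calV>0$ such that
\[
\|x+y\|+\|x-y\|-2\le 2\kappa_\calV\|y\|^q
\quad\text{for all } x,y\in\calV \text{ with } \|x\|=1.
\]

\noindent
For each $s\ne0$, the Hahn--Banach theorem provides $j_s\in\calV'$ with
$\|j_s\|_*=1$ and $\pd{j_s,s}=\|s\|$. We first show that $\phi$ is
differentiable, uniformly on every shell centered at the origin.

\begin{lemma}\label{shell}
Suppose that {\bf AS.1} holds. Then $\phi$ is Fr\'echet differentiable at every
$s\neq0$, with
\begin{equation}\label{grad}
\nabla\phi(s)=\nabla P(s)+\psi'(\|s\|)\,j_s.
\end{equation}
Moreover, given $0<a\le b$, there is a constant $C$ such that
\begin{equation}\label{expansion}
|\phi(s+h)-\phi(s)-\pd{\nabla\phi(s),h}|\le C\|h\|^q
\quad\text{whenever } a\le\|s\|\le b \text{ and } \|h\|\le a/2.
\end{equation}
\end{lemma}

\begin{proof}
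Take $s$ and $h$ as in \eqref{expansion} and set $\delta=\|s+h\|-\|s\|$, so that
$|\delta|\le\|h\|$. Let $M$ bound both $\|\nabla^2P\|$ on the ball of radius $2b$
about the origin and $|\psi''|$ on $[a/2,2b]$. Taylor's formula for $P$ and for
$\psi$ gives
\begin{equation}\label{taylor}
|\phi(s+h)-\phi(s)-\pd{\nabla P(s),h}-\psi'(\|s\|)\,\delta|\le M\|h\|^2.
\end{equation}
Since $\|s\pm h\|\ge\pd{j_s,s\pm h}=\|s\|\pm\pd{j_s,h}$, we also have
\begin{equation}\label{sandwich}
0\le\delta-\pd{j_s,h}\le\|s+h\|+\|s-h\|-2\|s\|\le2\kappa_\calV a^{1-q}\|h\|^q,
\end{equation}
where the last inequality follows from {\bf AS.1} with $x=s/\|s\|$ and
$y=h/\|s\|$. Replacing $\delta$ by $\pd{j_s,h}$ in \eqref{taylor} therefore
yields \eqref{expansion} for the functional on the right of \eqref{grad}, with
$C=Ma^{2-q}+2\kappa_\calV a^{1-q}\psi'(b)$. As $q>1$, this functional is the
derivative of $\phi$ at $s$.
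\end{proof}

\noindent
This is enough to control the gradient at every near-minimizer.

\begin{theorem}\label{near-min}
Suppose that {\bf AS.1} holds and that $S_1\ne0$. Then $\phi_*\eqdef\inf\phi$ is
finite, and there is a constant $C$ such that, for all sufficiently small $t>0$
and all $s\in\calV$,
\[
\phi(s)\le\phi_*+t^q
\quad\Longrightarrow\quad
\phi(s)<\phi(0)\ \text{ and }\ \|\nabla\phi(s)\|_*\le(1+C)\,t^{q-1}.
\]
\end{theorem}

\begin{proof}
The functional $\phi$ is bounded on bounded sets and, since $r>p$, tends to
$+\infty$ with $\|s\|$. Hence $\phi_*$ is finite. Also $\phi_*<\phi(0)$, because
$\phi(s)=\phi(0)+S_1[s]+o(\|s\|)$ with $S_1\neq0$. Fix $\mu\in(\phi_*,\phi(0))$.
The set $\{\phi\le\mu\}$ is bounded and, by continuity, avoids a ball about the
origin. It therefore lies in a shell $0<a\le\|s\|\le b$, for which
Lemma~\ref{shell} provides $C$.

Now let $0<t\le a/2$ satisfy $\phi_*+t^q\le\mu$, and let
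$\phi(s)\le\phi_*+t^q$. Then $\phi(s)<\phi(0)$ and $s$ lies in the shell. For
every unit vector $d$, the definition of $\phi_*$ and \eqref{expansion} give
\begin{equation}\label{one-move}
-t^q\le\phi(s-td)-\phi(s)\le-t\pd{\nabla\phi(s),d}+Ct^q.
\end{equation}
Thus $\pd{\nabla\phi(s),d}\le(1+C)t^{q-1}$, and we take the supremum over $d$.
\end{proof}

\section{Adaptive regularization in smooth Banach spaces}\label{algo-s}

We turn to the minimization of $f:\calV\to\R$, under the remaining assumptions
of \cite[Theorem~4.5]{GJT21}.

\medskip\noindent
{\bf AS.2} $f$ has continuous Fr\'echet derivatives up to order $p\ge1$.

\smallskip\noindent
{\bf AS.3} $f$ is bounded below on $\calV$ by a constant $f_{\rm low}$.

\smallskip\noindent
{\bf AS.4} For some $L>0$ and $\beta\in(0,1]$,
\[
\|\nabla^pf(x)-\nabla^pf(y)\|\le L\|x-y\|^\beta\quad\text{for all }x,y\in\calV.
\]

\noindent
From now on, $r\eqdef p+\beta$ and $g\eqdef\nabla f$. The Taylor polynomial of
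$f$ and the model at iteration $k$ are
\[
T_{f,p}(x,s)\eqdef f(x)+\sum_{\ell=1}^p\frac1{\ell!}\nabla^\ell f(x)[s]^\ell,
\qquad
m_k(s)\eqdef T_{f,p}(x_k,s)+\frac{\sigma_k}{r!}\|s\|^r.
\]
The method of \cite{GJT21} is the following.

\begin{center}
\fbox{\parbox{0.95\textwidth}{
{\bf Algorithm 3.1: Adaptive regularization of order $p$ (\ARBS)}
\begin{description}
\item[Step 0: Initialization.] Choose $x_0\in\calV$, $\epsilon\in(0,1]$,
  $\chi\in(0,1)$, $\theta\ge0$ and
  \[
  0<\sigma_{\min}\le\sigma_0,\qquad 0<\eta_1\le\eta_2<1,\qquad
  0<\gamma_1<1<\gamma_2<\gamma_3.
  \]
  Evaluate $f(x_0)$ and start with $k=0$.
\item[Step 1: Termination test.] If $\|g(x_k)\|_*\le\epsilon$, return
  $x_\epsilon=x_k$.
\item[Step 2: Trial step.] Find $s_k$ such that
  \begin{equation}\label{descent}
  m_k(s_k)<m_k(0)
  \end{equation}
  and
  \begin{equation}\label{small}
  \|\nabla m_k(s_k)\|_*\le\max\left[\chi\epsilon,\,\theta\|s_k\|^{r-1}\right].
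  \end{equation}
\item[Step 3: Acceptance test.] Evaluate $f(x_k+s_k)$ and
  \[
  \rho_k=\frac{f(x_k)-f(x_k+s_k)}{f(x_k)-T_{f,p}(x_k,s_k)}.
  \]
  Let $x_{k+1}=x_k+s_k$ if $\rho_k\ge\eta_1$, and $x_{k+1}=x_k$ if not.
\item[Step 4: Parameter update.] Choose
  \begin{equation}\label{update}
  \sigma_{k+1}\in
  \begin{cases}
  {}[\max(\sigma_{\min},\gamma_1\sigma_k),\sigma_k] & \text{if }\rho_k\ge\eta_2,\\
  {}[\sigma_k,\gamma_2\sigma_k] & \text{if }\eta_1\le\rho_k<\eta_2,\\
  {}[\gamma_2\sigma_k,\gamma_3\sigma_k] & \text{if }\rho_k<\eta_1,
  \end{cases}
  \end{equation}
  and repeat from Step~1 with $k+1$ in place of $k$.
\end{description}
}}
\end{center}

\noindent
An \emph{iteration} is one pass through Steps 2 to 4, and it is
\emph{successful} if $\rho_k\ge\eta_1$. The model $m_k$ has the form \eqref{phi}
with $S_1=g(x_k)$ and $c=\sigma_k/r!$. Since \eqref{descent} forces $s_k\neq0$,
the gradient in \eqref{small} exists by Lemma~\ref{shell}.

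\begin{corollary}\label{step-exists}
Suppose that {\bf AS.1} and {\bf AS.2} hold and that $g(x_k)\ne0$. Then there is
an $s_k$ satisfying \eqref{descent} and \eqref{small}.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{near-min} to $m_k$, with $t$ so small that
$(1+C)t^{q-1}\le\chi\epsilon$, and take any $s_k$ with
$m_k(s_k)\le\inf m_k+t^q$.
\end{proof}

\noindent
By \eqref{grad} and the triangle inequality, every step allowed in Step~2
satisfies
\begin{equation}\label{weak}
\|\nabla_sT_{f,p}(x_k,s_k)\|_*
\le\frac{\sigma_k}{(r-1)!}\|s_k\|^{r-1}
+\max\left[\chi\epsilon,\,\theta\|s_k\|^{r-1}\right].
\end{equation}
This is the only consequence of \eqref{small} needed below.

\section{Evaluation complexity of the algorithm}\label{complexity-s}

We assume {\bf AS.1}--{\bf AS.4} throughout this section, and begin with the
standard bounds on the Taylor remainder (compare
\cite[Lemma~2.1]{CartGoulToin20}).

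\begin{lemma}\label{remainder}
For all $x,s\in\calV$,
\[
|f(x+s)-T_{f,p}(x,s)|\le\frac{L}{r!}\|s\|^r
\quad\text{and}\quad
\|g(x+s)-\nabla_sT_{f,p}(x,s)\|_*\le\frac{L}{(r-1)!}\|s\|^{r-1}.
\]
\end{lemma}

\begin{proof}
The function $R(s)=f(x+s)-T_{f,p}(x,s)$ and its first $p$ derivatives vanish at
$s=0$. The bound $\|\nabla^{p-i}R(s)\|\le L\|s\|^{i+\beta}/(i+\beta)!$ holds for
$i=0$ by {\bf AS.4}. It passes from $i<p$ to $i+1$ because
$\|\nabla^{p-i-1}R(s)\|\le\|s\|\int_0^1\|\nabla^{p-i}R(ts)\|\,dt$. Now take $i=p$
and $i=p-1$.
\end{proof}

\noindent
Condition \eqref{descent} may be rewritten as
\begin{equation}\label{decrease}
f(x_k)-T_{f,p}(x_k,s_k)>\frac{\sigma_k}{r!}\|s_k\|^r.
\end{equation}
The first remainder bound now controls the regularization parameter, and the
second controls the length of the steps.

\begin{lemma}\label{sigma}
For all $k$,
\[
\sigma_{\min}\le\sigma_k\le\sigma_{\max}
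\eqdef\gamma_3\max\left[\sigma_0,\frac{L}{1-\eta_2}\right].
\]
\end{lemma}

\begin{proof}
Lemma~\ref{remainder} and \eqref{decrease} give $|1-\rho_k|\le L/\sigma_k$. If
$\sigma_k\ge L/(1-\eta_2)$, then $\rho_k\ge\eta_2$ and $\sigma_{k+1}\le\sigma_k$.
Otherwise $\sigma_{k+1}\le\gamma_3\sigma_k\le\sigma_{\max}$. The upper bound
follows by induction, and the lower bound is preserved by \eqref{update}.
\end{proof}

\begin{lemma}\label{long}
If iteration $k$ is successful and $\|g(x_{k+1})\|_*>\epsilon$, then
$\|s_k\|^{r-1}\ge\kappa_s\epsilon$, where
\[
\kappa_s\eqdef\min\left[\frac{(1-\chi)(r-1)!}{L+\sigma_{\max}},\,
\frac{(r-1)!}{L+\sigma_{\max}+\theta(r-1)!}\right].
\]
\end{lemma}

\begin{proof}
Lemmas~\ref{remainder} and~\ref{sigma} and \eqref{weak} give
\[
\epsilon<\|g(x_k+s_k)\|_*
\le\frac{L+\sigma_{\max}}{(r-1)!}\|s_k\|^{r-1}
+\max\left[\chi\epsilon,\,\theta\|s_k\|^{r-1}\right].
\]
The two possible values of the maximum yield the two terms in $\kappa_s$.
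\end{proof}

\noindent
It remains to count the iterations.

\begin{theorem}\label{complexity}
Suppose that {\bf AS.1}--{\bf AS.4} hold, and let
\begin{equation}\label{N}
N_\epsilon\eqdef\kappa_{\rm ARpBS}\,
\frac{f(x_0)-f_{\rm low}}{\epsilon^{\frac{p+\beta}{p+\beta-1}}},
\qquad
\kappa_{\rm ARpBS}\eqdef\frac{(p+\beta)!}{\eta_1\sigma_{\min}}\,
\kappa_s^{-\frac{p+\beta}{p+\beta-1}}.
\end{equation}
Then the \ARBS\ algorithm is well defined and, whatever the choices made in
Steps~2 and~4, returns a point $x_\epsilon$ with
$\|g(x_\epsilon)\|_*\le\epsilon$. Apart from its last iteration, it performs at
most $N_\epsilon$ successful iterations and at most
\begin{equation}\label{total}
N_\epsilon\left(1+\frac{|\log\gamma_1|}{\log\gamma_2}\right)
+\frac1{\log\gamma_2}\log\left(\frac{\sigma_{\max}}{\sigma_0}\right)
\end{equation}
iterations in all. Apart from one evaluation at $x_0$ and one at $x_\epsilon$,
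it needs at most $N_\epsilon$ evaluations of $\{\nabla^if\}_{i=1}^p$, and the
number of evaluations of $f$ is bounded by \eqref{total}.
\end{theorem}

\begin{proof}
Step~2 can always be carried out, by Corollary~\ref{step-exists}. We may assume
that the algorithm does not stop at $x_0$. Consider any $k$ such that it reaches
$x_k$ and does not stop there, and let $n$ be the number of successful iterations
among $0,\ldots,k-1$. Each such iteration $i$ has $\|g(x_{i+1})\|_*>\epsilon$, so
\eqref{decrease} and Lemmas~\ref{sigma} and~\ref{long} give
\[
f(x_i)-f(x_{i+1})\ge\frac{\eta_1\sigma_{\min}}{r!}\|s_i\|^r
\ge\frac{\eta_1\sigma_{\min}}{r!}(\kappa_s\epsilon)^{\frac r{r-1}}
=\frac{\epsilon^{\frac r{r-1}}}{\kappa_{\rm ARpBS}}.
\]
The other iterations leave the iterate unchanged. Summing and using {\bf AS.3},
we find that $n\le N_\epsilon$. Next, \eqref{update} and Lemma~\ref{sigma} imply
that
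\[
\sigma_0\,\gamma_1^{\,n}\,\gamma_2^{\,k-n}\le\sigma_k\le\sigma_{\max},
\]
and taking logarithms shows that $k$ is bounded by \eqref{total}.

There is thus a largest such $k$. For this value, iteration $k$ is the last and
$x_\epsilon=x_{k+1}$. The preceding iterations evaluate $f$ at $k$ trial points
and produce $n$ new iterates at which derivatives are needed.
\end{proof}

Theorem~\ref{complexity} is \cite[Theorem~4.5]{GJT21} with two slips repaired.
Neither repair affects the order in $\epsilon$ announced in that paper, and both
are necessary, as the following examples on $\calV=\R$ with $\beta=L=1$ show.

First, the printed statement does not set the last iteration aside. For $p=2$,
$f(x)=\frac12\lambda x^2$ and $x_0=2\epsilon/\lambda$, at least one successful
iteration is needed, although $f(x_0)-\inf f=2\epsilon^2/\lambda$ tends to zero
as $\lambda\to\infty$.

Second, the constant is printed as
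$\frac{(r-1)!}{\eta_1\sigma_{\min}}(\kappa_s\epsilon)^{r/(r-1)}$, which would
make the bound independent of $\epsilon$. The value in \eqref{N} is the one that
Lemmas~4.2 and~4.4 of \cite{GJT21} produce. To see that even its factor $r!$
cannot be replaced by $(r-1)!$, take $p=4$, $x_0=0$,
$\sigma_0=\sigma_{\min}=24$, $\epsilon=\eta_1=\eta_2=0.9$, $\chi=\theta=0.1$,
$\gamma_3=1.1$ and
\[
f(x)=-x+\tfrac34x^2(3-2x)+\lambda x^2(x-1)^2.
\]
Here $f'(0)=f'(1)=-1$, $m_0(1)=-\frac1{20}$ and $m_0'(1)=0$. The step $s_0=1$ is
therefore allowed, it has $\rho_0=1$, and it is not the last. As
$\lambda\to\infty$, we have $f(x_0)-\inf f\to\frac14$. With $(r-1)!$ in
\eqref{N}, or with the printed constant, $N_\epsilon$ would then fall below
$\frac12$.

\section{Discussion}\label{disc-s}

We have reduced the infinite-dimensional part of the complexity theorem to the
two inequalities \eqref{sandwich} and \eqref{one-move}. One could also obtain a
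step from Ekeland's variational principle \cite{Ekel74}. That principle is itself
proved by an infinite descent construction which relies on completeness, and one
would still have to show that the model is differentiable. Under {\bf AS.1}, the
estimate which proves differentiability is already uniform, so that a single move
suffices. It also gives more, since \emph{every} near-minimizer is acceptable.

Section~2 of \cite{GJT21} treats more general convex regularization terms, which
the complexity theorem does not require and which we have not considered. It also
supplies a procedure for computing the step, namely steepest descent from the
origin with exact linesearch. Lemma~\ref{shell} justifies this procedure for
$m_k$ as well. The first linesearch strictly decreases the model, so all later
iterates lie in a fixed shell. While the gradient norm exceeds $\chi\epsilon$,
each linesearch gains at least $\chi\epsilon t-Ct^q>0$ for a fixed small $t$, and
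this can happen only finitely often.

Finally, the smoothness of the space is needed only because of the form of the
test \eqref{small}. In any real normed space, \eqref{taylor} and the first
paragraph of the proof of Theorem~\ref{near-min}, up to the choice of the shell,
remain valid. Using $\delta\le\|h\|$ instead of \eqref{sandwich}, we find that,
for small $t$, any $s$ with $\phi(s)\le\phi_*+t^2$ satisfies $\phi(s)<\phi(0)$
and
\[
-t^2\le\phi(s-td)-\phi(s)\le-t\pd{\nabla P(s),d}+t\,\psi'(\|s\|)+Mt^2
\quad\text{for all unit vectors } d.
\]
Hence $\|\nabla P(s)\|_*\le\psi'(\|s\|)+(1+M)t$, and a step satisfying
\eqref{descent} and \eqref{weak} always exists. If \eqref{weak} replaces
\eqref{small} in Step~2, Theorem~\ref{complexity} therefore holds with the same
constants in every real normed space, including $L^1$ and $L^\infty$. A test of
this type was introduced in $\R^n$ by Gratton and Toint \cite{GratToin21}.

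\end{document}
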